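# Multi-Principal Assistance with General Welfare Functions: The Price of Fairness in Demonstrations

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multi-principal assistance game, a robot chooses one policy for $N$ humans who may misrepresent their rewards. Fickinger et al. proposed that the rewards earned while demonstrating, combined with shared control, can keep the humans honest. This paper asks which social welfare functions can be optimized in this way, and with how many executed demonstrations. We assume a known finite MDP, nonnegative rewards normalized by each human's best policy, risk-neutral humans, free communication, and demonstrations that reward only the demonstrator. For every nonnegative, nondecreasing, concave function of the expected returns, we give a dominant-strategy mechanism with distortion $1+\epsilon$ that executes $O(\epsilon^{-1}\log(N/\epsilon))$ demonstrations per human, whatever the size of the MDP. The dependence on $N$ is optimal, and Nash welfare is a threshold. Power means with exponent in $[0,1]$ can be maximized exactly with two demonstrations per human. For egalitarian welfare and every fixed negative exponent, constant distortion takes $\Omega(\log N)$ in the worst case. For the median, which is not concave, distortion $1.01$ takes $\tilde\Theta(N)$. Shared control is essential: with unlimited passive observation, or with unlimited money instead of demonstrations, the worst-case egalitarian distortion is $\Omega(N^{1/4})$.

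## 1. Introduction

An AI system that serves many people has to weigh their interests against each other, and it has to learn those interests from the people themselves. With one human, learning is a cooperative problem (Hadfield-Menell et al., 2016). With several, each person may gain by misleading the system. The temptation is especially clear when the system tries to be fair. A robot that helps whoever is worst off rewards anyone who appears hard to satisfy.

Fickinger et al. (2020a) formalized this problem as the *multi-principal assistance game*. The designer chooses a social welfare function, such as the utilitarian or the egalitarian one, and the robot tries to maximize it. They observed that a demonstration differs from a ballot because the demonstrator receives its reward. They also let the robot decide whether to execute a demonstrated action, and so obtained utilitarian distortion $O(\sqrt{M\log M})$ in a bandit with $M$ arms. General worlds, other welfare functions and near-optimal welfare were left open.

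We treat all three together, in the model where communication is free and an executed demonstration rewards only its demonstrator. We begin with an impossibility result. A robot that only watches has polynomial egalitarian distortion, however many demonstrations it sees. So does a robot that uses money instead.

Shared control changes this. Our main result (Theorem 6) is that **every nonnegative, nondecreasing, concave welfare function can be optimized to within $1+\epsilon$ in dominant strategies, in every known finite MDP, with $O(\epsilon^{-1}\log(N/\epsilon))$ executed demonstrations per human**. Rewards are nonnegative and normalized, but otherwise arbitrary. We also determine how the worst-case number of demonstrations depends on the objective.

| Welfare function | Distortion | Demonstrations per human |
|---|---|---|
| Power mean, $0\le p\le 1$ (Nash to utilitarian) | $1$ | at most $e-1$ in expectation |
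| Power mean, fixed $p<0$, or egalitarian | any constant above $1$ | $\Theta(\log N)$ |
| Any nonnegative, nondecreasing, concave function | $1+\epsilon$ | $O(\epsilon^{-1}\log(N/\epsilon))$ |
| Median | $1.01$ | $\Omega(N/\log N)$ and $O(N\log N)$ |

### 1.1 Related Work

**Value Alignment.** Fickinger et al. (2020b) show that humans demonstrate greedily once the weight of a demonstration exceeds a bound that depends on their smallest reward gap. Our bounds need no gap. Fair objectives have since been studied for policy aggregation (Alamdari et al., 2024) and for learning from human feedback (Chakraborty et al., 2024), assuming honest input. Kleine Buening et al. (2025) show that MaxMin-RLHF is manipulable, and that strategyproofness costs a factor $N$ in their model of costless feedback. Park et al. (2024) obtain truthful feedback with payments.

**Mechanism Design.** Money implements utilitarian welfare (Groves, 1973). On unrestricted domains with at least three outcomes, deterministic mechanisms can implement only its affine variants (Roberts, 1979). Mu'alem and Schapira (2007) prove inapproximability for max-min fairness, and the monetary half of our Theorem 1 is in the same spirit.

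The closest positive results are the partial allocation mechanism of Cole et al. (2013) and the percentage fees of Dobzinski et al. (2023). Both implement Nash welfare by scaling what an agent receives. Dobzinski et al. also show that, on unrestricted positive domains, percentage fees implement only weighted variants of it. The endpoints of our Theorem 5 are adaptations of Groves and of Cole et al. Goel and Plaut (2020) implement intermediate power means with money for a single good. Nissim et al. (2012) approximate general objectives by restricting how agents may use the outcome. They need a large population and an objective that is insensitive to each agent, which excludes egalitarian welfare.

Our proofs use the standard menu and convexity descriptions of truthfulness (Rochet, 1987). Random rescaling of reports appears in Babaioff et al. (2013), where it serves to compute payments.

**Voting Theory.** With unit-sum utilities, the best utilitarian distortion obtainable from rankings is $\Theta(\sqrt M)$ (Boutilier et al., 2015; Ebadian et al., 2022). Fotakis et al. (2015) approach optimal utilitarian welfare truthfully by verifying some reports. Our robot verifies nothing. Aziz et al. (2019) make the egalitarian rule strategyproof for dichotomous preferences by excluding agents from outcomes that they claim to dislike.

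## 2. Impossibility Result for Learning without Shared Control

### 2.1 Apprenticeship Learning with a General Welfare Function

We use the multi-principal apprenticeship setting of Fickinger et al. (2020a). The *world* is a finite MDP without rewards and with a finite horizon. It is known to the robot.

- $\Pi$ is the finite set of deterministic policies. A *lottery* is an element of $\triangle\Pi$.
- Each of $N\ge2$ humans has a private nonnegative reward function. We write $u_h(\pi)$ for the expected return of $\pi$ to human $h$, divided by the expected return of her best policy, which is assumed positive.
- Her *type* $u_h$ therefore lies in $\mathcal U=\{u\in[0,1]^\Pi:\max_\pi u(\pi)=1\}$.
- A *bundle* $x\in\mathbb R_+^\Pi$ gives the expected number of executions of each policy. Its size is $|x|=\sum_\pi x(\pi)$. For $f\in\mathbb R^\Pi$ we write $f(x)=\sum_\pi f(\pi)x(\pi)$.

In the learning phase, human $h$ receives the rewards of a private bundle $x_h$. In the deployment phase, the robot runs one lottery $Y$ for everyone. The robot commits to its mechanism, and $Y$ may depend on the mechanism's random choices. With $y=\mathbb E Y$, the payoff of $h$ is
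$$U_h=u_h(x_h)+u_h(y).$$
Our upper bounds hold on all of $\mathcal U$, and hence in every world. Our lower bounds use stateless worlds, where policies are arms and every member of $\mathcal U$ is a possible type. These worlds may have exponentially many arms.

**Definition 1 (Regular Welfare Function).** A function $W:\mathbb R_+^N\to\mathbb R_+$ is *regular* if it is nondecreasing, $W(1,\dots,1)>0$, and $W(tv)\ge tW(v)$ for all $t\in[0,1]$.

**Example 1.** Every nonzero, nonnegative, nondecreasing, concave function is regular. This includes the power means $W_p(v)=(\frac1N\sum_h v_h^p)^{1/p}$ for $p\le1$. Here $W_1$ is utilitarian welfare, $W_0$ is the geometric mean or Nash welfare, and $W_{-\infty}=\min_h v_h$ is egalitarian welfare.

**Example 2.** The median, defined as the $\lceil N/2\rceil$-th largest coordinate, is regular. It is not concave for $N\ge3$.

For a profile $u\in\mathcal U^N$, write $u(y)=(u_1(y),\dots,u_N(y))$. A mechanism is *straightforward* if every type has a dominant strategy. Its *distortion* is at most $D$ if, when these strategies are played,
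$$\mathbb E\,W(u(Y))\ \ge\ \frac1D\sup_{y'\in\triangle\Pi}W(u(y'))\qquad\text{for every profile }u.$$
Only the deployment phase counts toward welfare.

### 2.2 Limits of Observation and of Money

In a *passive* mechanism, each human chooses a message and a bundle of a prescribed size $k$. The bundle is executed as chosen, and the robot observes both. In a *monetary* mechanism there are no demonstrations, and the robot may add arbitrary transfers to the payoffs.

**Theorem 1.** *For every $N\ge16$ there is a world in which every straightforward passive mechanism, for any $k\ge0$, has egalitarian distortion at least $N^{1/4}/24$. The same holds for every straightforward monetary mechanism.*

Intuitively, an egalitarian robot must give more to humans who benefit less from a compromise, and humans who benefit more can imitate them. Money does not reverse this. Passive demonstrations reverse very little of it, because humans spend nearly all of them on their favorite policies.

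## 3. Mechanism Design for General Welfare Functions

### 3.1 Shared Control with a Demonstration Budget

Under shared control, the robot decides which demonstrations are executed. An unexecuted demonstration is a costless message, so we let humans report their types and count only the executed episodes.

**Definition 2 (Budget).** A *shared-control mechanism* maps reports in $\mathcal U^N$ to a random lottery $Y$ and bundles $x_1,\dots,x_N$. It has *budget* $k$ if $|x_h|\le k$ for all humans and all reports. It is straightforward if truthful reporting maximizes $U_h$, whatever the others report.

Budget $k$ can always be realized with at most $\lceil k\rceil$ episodes per human. In each of $\lceil k\rceil$ slots, the robot executes $\pi$ with probability $x_h(\pi)/\lceil k\rceil$, and otherwise stays idle, which gives reward zero. By the revelation principle, our lower bounds also cover interactive protocols with dominant strategies.

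### 3.2 Hardness of Fair Objectives

A human who is easy to satisfy can imitate one who is harder to satisfy. To stay honest, she must be given what the imitation would earn her. These amounts add up along a chain of types. We write $\mathbf 1_b$ for the indicator of an arm $b$.

**Lemma 1.** *Consider a straightforward mechanism with budget $k$. Fix a human, the other reports and an arm $b$. Let $f_0\ge f_1\ge\dots\ge f_L$ be members of $[0,1]^\Pi$ that vanish at $b$, and let $1\ge\rho_1\ge\dots\ge\rho_L>0$. Let $y_j$ be the expected deployed lottery when she reports $\mathbf 1_b+\rho_jf_j$. Then*
$$\sum_{j=1}^L(f_{j-1}-f_j)(y_j)\le k+1 .$$

Power means that are more averse to inequality than Nash welfare force long chains.

**Theorem 2.** *Let $p\in[-\infty,0)$, $D\ge1$ and $N\ge2$. There is a world in which every straightforward mechanism with budget $k$ and distortion at most $D$ for $W_p$ satisfies*
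$$k+1\ \ge\ \frac1{8D}\left(\frac{\ln N}{(1+1/|p|)\ln(40D)}-2\right).$$

Without concavity the chains can be exponentially longer.

**Theorem 3.** *For every sufficiently large $N$ there is a world in which every straightforward mechanism with distortion at most $1.01$ for the median has budget $\Omega(N/\log N)$.*

Some approximation is unavoidable even in a small group.

**Theorem 4.** *For $N=3$ and $0<\epsilon\le1/32$, there is a world in which every straightforward mechanism with budget $k$ and egalitarian distortion at most $1+\epsilon$ satisfies $k+1\ge\frac18\lfloor\log_8\frac1{4\epsilon}\rfloor$. Hence no finite budget gives distortion $1$ in all worlds.*

### 3.3 Exact Optimization from Nash to Utilitarian Welfare

The robot has two simple ways to compensate a human. It can let her run her favorite policy, which is worth exactly $1$ to her and so acts as money. It can also let her repeat the deployed policy, which raises her stake in it. A combination of the two handles all exponents in $[0,1]$.

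**Theorem 5.** *For every $p\in[0,1]$, every $N$ and every world, there is a straightforward mechanism with budget $e-1$ that always deploys an exact maximizer of $W_p$.*

### 3.4 Efficient Mechanisms for All Regular Objectives

**Theorem 6.** *Let $W$ be regular and $\epsilon\in(0,1]$. In every world there is a straightforward mechanism with distortion at most $1+\epsilon$ whose budget is*

1. *at most $\dfrac{48}{\epsilon}\ln\dfrac{2048N}{\epsilon^2}$ if $W$ is concave;*
2. *$O(N\epsilon^{-3}\log(N/\epsilon))$ in general.*

*The welfare guarantee holds for every realization of $Y$.*

The robot offers each human a family of menus that does not depend on her report. It arranges that her best choices from these menus add up to at least the expected deployed lottery, coordinate by coordinate. Her demonstrations supply the remainder. In total she receives her best choice from every menu, so she cannot gain by lying. The difficulty is to do this for all humans at once with menus of small total weight.

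Set $\eta=\epsilon/8$, $\gamma=\eta^2/N$ and $\ell_0=\gamma/32$. Define
$$G(v)=\ln W(v)+\gamma\sum_h\ln v_h,$$
with $G(v)=-\infty$ if some coordinate is zero.

**Deployment.** Draw $\xi_1,\dots,\xi_N$ independently and uniformly from $[-\eta,0]$. Deploy the lexicographically first lottery $y_\xi$ that maximizes $G(e^{\xi_1}u_1(y),\dots,e^{\xi_N}u_N(y))$.

**Menus.** Fix $h$ and $\xi_{-h}$. Let $g(s,y)$ be the value of $G$ when coordinate $h$ equals $s$ and each other coordinate $j$ equals $e^{\xi_j}u_j(y)$. Put
$$B(s)=\max_y g(s,y),\qquad \ell(c)=B^{-1}(c).$$
The *hurdle* $t_c(y)$ is the solution $s$ of $g(s,y)=c$, or $\infty$ if another human values $y$ at zero. It is the value that $h$ must contribute for $y$ to reach level $c$. The menu $(c,b)$ consists of the bundles
$$\min\{1,\ b/t_c(y)\}\cdot y,\qquad y\in\triangle\Pi .$$
Thus the human may pick any lottery, and the robot executes it with a probability that falls as its hurdle rises.

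**Weights.** In case 1, use the menus $(c,\ell(c))$ for $c\in[B(\ell_0),B(1)]$, with density
$$\nu(c)=\frac{2}{\eta\,\big(B(2\ell(c))-c\big)} .$$
In case 2, use the menus $(c,2^{-i})$ for $c\in[B(1)-2,B(1)]$ and $1\le i\le\lceil\log_2(1/\ell_0)\rceil$, each with density $2/(\eta\gamma)$ in $c$.

**Demonstrations.** From each menu, take a bundle that is best for the report of $h$, breaking ties as in Appendix D. Let $z_h$ be the integral of these bundles against the weights. Execute
$$x_h=\mathbb E_{\xi_{-h}}[z_h]-\mathbb E_\xi[y_\xi].$$
Appendix D shows that $x_h$ is nonnegative and has the stated size.

Theorems 2, 5 and 6 classify the power means.

**Corollary 1.** *Fix $p\in[-\infty,1]$ and $D>1$. The least budget that allows a straightforward mechanism with distortion $D$ for $W_p$ in all worlds is $O(1)$ if $p\ge0$, and $\Theta(\log N)$ if $p<0$.*

One demonstration under shared control already improves exponentially on Theorem 1.

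**Corollary 2.** *With budget $1$, every concave regular $W$ admits a straightforward mechanism with distortion $O(\log N)$. For egalitarian welfare, budget $1$ forces worst-case distortion $\Omega(\log N/\log\log N)$.*

**Remark 1.** Truthful reporting can be made the unique best response with an arbitrarily small extra budget $\delta$. Add $\delta u_h/(\sqrt{|\Pi|}\,\|u_h\|_2)$ to $x_h$, where $u_h$ is the report. By Cauchy–Schwarz, this spherical scoring rule has size at most $\delta$, and the truthful report uniquely maximizes its value in $\mathcal U$.

**Remark 2.** Case 1 also holds for the unit-sum normalization that Fickinger et al. use in bandits with $M$ arms. The budget becomes $O(\epsilon^{-1}\log(NM/\epsilon))$; see Appendix D.

## 4. Conclusion and Future Work

In the model studied here, consequential demonstrations let a robot nearly optimize any nonnegative, nondecreasing, concave welfare function in dominant strategies. The number needed does not depend on the world. For constant accuracy, it is constant from Nash to utilitarian welfare, logarithmic in the population for fairer power means, and nearly linear for the median. The robot must control which demonstrations are executed.

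The dependence on $\epsilon$ is not settled. For three humans and egalitarian welfare, it lies between $\log(1/\epsilon)$ and $\epsilon^{-1}\log(1/\epsilon)$. We have not bounded communication or computation, and the incentive guarantee holds in expectation and for one human at a time. Coalitions, unknown dynamics and demonstrations that affect other people remain to be studied.

## Appendix A. Proof of Theorem 1

Let $\rho=N^{-1/4}\le1/2$. There is an arm $b_h$ for each human, and an arm $a_H$ for each set $H$ of at most $3\rho N$ humans. Let $f_h(a_H)$ equal $1$ if $h\in H$ and $\rho$ otherwise, and let $f_h(b_i)=0$ for all $i$.

Independently, each human is *weak* with probability $\rho$ and *strong* otherwise. The weak type is $\mathbf 1_{b_h}+\rho^2f_h$ and the strong type is $\mathbf 1_{b_h}+\rho f_h$. Choose $h$ uniformly at random, and let $\mathbb E_w$ and $\mathbb E_s$ denote expectation given that $h$ is weak or strong. On every arm, $\sum_hf_h\le4\rho N$ and $\sum_h\mathbf 1_{b_h}\le1$. Therefore
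$$\mathbb E_sf_h(y)\le8\rho,\qquad \mathbb E_s\,y(b_h)\le2\rho^4,\qquad \mathbb E_w\,y(b_h)\le\rho^3 .$$

Neither type gains by playing the other's strategy. When we add these two inequalities, the transfers and the terms in $\mathbf 1_{b_h}$ cancel. Since $\rho>\rho^2$, we get
$$\mathbb E_wf_h(y+x_h)\le\mathbb E_sf_h(y+x_h).$$

In a monetary mechanism, $x_h=0$. In a passive mechanism, a strong human can secure payoff $k$ by always demonstrating $b_h$. Also $x_h(b_h)+f_h(x_h)\le k$. Hence
$$k\le k-(1-\rho)\,\mathbb E_sf_h(x_h)+2\rho^4+\rho,$$
which gives $\mathbb E_sf_h(x_h)\le3\rho$. In both cases $\mathbb E_wf_h(y)\le11\rho$, so $\mathbb E_wu_h(y)\le12\rho^3$.

Given that $h$ is weak, Markov's inequality shows that with probability at least $1/2$ the set $H$ of weak humans has size at most $2\rho N+1\le3\rho N$. The arm $a_H$ then gives everyone $\rho^2$. Distortion $D$ therefore requires $\mathbb E_wu_h(y)\ge\rho^2/(2D)$, and so $D\ge1/(24\rho)$. ∎

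## Appendix B. Proofs for Section 3.2

### Proof of Lemma 1

Let $z_j=y_j+x_h$ be the human's total bundle under report $j$. Then $z_j\ge y_j$ and $|z_j|\le k+1$. Define
$$\Phi(u)=\max_{1\le i\le L}u(z_i),\qquad \Lambda(\rho,f)=\frac{\Phi(\mathbf 1_b+\rho f)-\Phi(\mathbf 1_b)}{\rho}.$$
For $f\in[0,1]^\Pi$ we have $0\le\Lambda(\rho,f)\le k+1$. Since $\Phi$ is convex, $\Lambda$ is nondecreasing in $\rho$.

By straightforwardness, $z_j$ attains $\Phi(\mathbf 1_b+\rho_jf_j)$. Evaluating $\mathbf 1_b+\rho_jf_{j-1}$ at the same bundle, and setting $\rho_0=\rho_1$, gives
$$\Lambda(\rho_{j-1},f_{j-1})\ \ge\ \Lambda(\rho_j,f_{j-1})\ \ge\ \Lambda(\rho_j,f_j)+(f_{j-1}-f_j)(y_j).$$
Summing over $j$ proves the lemma. ∎

### Proof of Theorem 2

Put $r=|p|$, with $1/\infty=0$, and
$$X=40D,\qquad L=\left\lfloor\frac{\ln N}{(1+1/r)\ln X}\right\rfloor-1 .$$
We show that $k+1\ge L/(8D)$, and may assume $L\ge1$. Note that $X^{L(1+1/r)}\le N/X$. Let $Z=\sum_{j=1}^LX^{-j}\le1$, $\mu=NL/Z\ge N$ and $\rho_j=X^{-j/r}$.

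*The world.* The arms are $b_1,\dots,b_N$ and all *grade vectors* $a\in\{0,\dots,L\}^N$ with $\sum_hX^{a_h}\le4\mu$. For $0\le j\le L$, let $f_{h,j}(a)$ equal $0$, $\frac12$ or $1$ according as $a_h<j$, $a_h=j$ or $a_h>j$. Let $f_{h,j}$ vanish on every $b_i$.

Draw $j_1,\dots,j_N\in\{1,\dots,L\}$ independently, with $\Pr(j_h=j)=X^{-j}/Z$. Human $h$ has type $\mathbf 1_{b_h}+\rho_{j_h}f_{h,j_h}$. With $y$ the expected deployed lottery at this profile, define
$$w_h=\frac{u_h(y)}{\rho_{j_h}},\qquad \Sigma=\sum_hX^{j_h},\qquad \Gamma=\sum_hX^{j_h}w_h .$$

*Welfare makes $\Gamma$ large.* Suppose $\Sigma\le4\mu$. Then $(j_1,\dots,j_N)$ is an arm, and it gives each $h$ the value $\rho_{j_h}/2$. By concavity of $W_p$, the distortion guarantee also holds for $y=\mathbb EY$.

For finite $r$, the guarantee gives $\sum_hX^{j_h}w_h^{-r}\le(2D)^r\Sigma$. Jensen's inequality with weights $X^{j_h}/\Sigma$ then gives $\Gamma\ge\Sigma/(2D)$. For $r=\infty$ the same bound holds, because every $w_h\ge1/(2D)$.

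Now $\mathbb E\Sigma=\mu$ and $\operatorname{Var}\Sigma\le X^L\mu\le\mu^2$. Thus $\mathbb E[\Sigma;\,\Sigma>4\mu]\le\mathbb E\Sigma^2/(4\mu)\le\mu/2$, and
$$\mathbb E\Gamma\ge\frac{\mu}{4D}.$$

*Incentives make $\Gamma$ small.* We have
$$w_h=\frac{y(b_h)}{\rho_{j_h}}+y(\{a:a_h>j_h\})+\tfrac12\,y(\{a:a_h=j_h\}).$$

- The first terms contribute at most $X^{L(1+1/r)}\le\mu/X$ to $\Gamma$.
- The second terms contribute at most $4\mu/X$, because $X^{j_h}\le X^{a_h}/X$ whenever $a_h>j_h$.
- For the third terms, fix $h$ and $j_{-h}$, and let $y_j$ be the expected lottery when $j_h=j$. Lemma 1 gives $\sum_j\frac12y_j(\{a:a_h=j\})\le k+1$. Since $X^j\Pr(j_h=j)=1/Z$, the total expected contribution is at most $N(k+1)/Z=\mu(k+1)/L$.

Hence $\frac1{4D}\le\frac5X+\frac{k+1}L$. Since $5/X=1/(8D)$, we get $k+1\ge L/(8D)$. ∎

### Proof of Theorem 3

Let $n$ be the largest even integer at most $N/(40\ln N)$. Put $L=n/2$ and $m=\lceil N/2\rceil-n$. For large $N$ we have $m\ge N/4>n$ and $e^{m/8}\ge(L+1)^n$. Choose an integer $\beta$ that maximizes the size of the slab
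$$\mathcal S=\Big\{j\in\{1,\dots,L\}^n:\ \beta-L<\sum_hj_h\le\beta\Big\}.$$

*The world.* The arms are a special arm $b$ and all grade vectors $a\in\{0,\dots,L\}^n$ with $\sum_ha_h\le\beta$. Give the grade vectors binary codewords of length $m$ at pairwise distance at least $m/4$, using both constant words. A greedy choice succeeds, because by Hoeffding's inequality each word excludes at most a fraction $e^{-m/8}$ of all words.

There are three kinds of humans.

- There are $n$ *active* humans. Active human $h$ of type $j_h$ values $b$ at $1$. She values $a$ at $0$, $0.99$ or $1$ according as $a_h<j_h$, $a_h=j_h$ or $a_h>j_h$.
- There are $2m$ *checkers*, one for each position and bit. A checker values a grade vector at $1$ if its codeword has that bit in that position. She values all other arms at $0$.
- The remaining $n-1$ or $n$ humans value only $b$.

Only the active types vary. Let $q_h(j)$ be the overall probability at profile $j$ of deploying a grade vector with $a_h=j_h$.

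*Welfare makes the $q_h$ large.* Let $j\in\mathcal S$. The arm $a=j$ has median at least $0.99$, so the mechanism's expected median exceeds $0.98$. The median is at most $1$. Hence, with probability at least $0.6$, the lottery $Y$ gives value at least $0.95$ to at least $n+m$ humans. Consider such a $Y$, and call these humans satisfied.

If $Y(b)\ge0.95$, no checker is satisfied, which leaves at most $2n<n+m$ satisfied humans. So no human of the third kind is satisfied. At most one checker per position is satisfied. It follows that all active humans and one checker per position are satisfied. In particular $Y(b)\le0.05$.

Regard $b$ as differing from every codeword in every position. Two independent draws from $Y$ agree in each position with probability at least $0.95^2>0.9$. Distinct arms differ in at least a quarter of the positions, so the two draws coincide with probability at least $0.6$. Thus some arm has mass at least $0.6$, and it must be a grade vector $a$.

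All active humans are satisfied, so $a\ge j$. Since $\sum_h(a_h-j_h)<L=n/2$, at least $n/2$ coordinates have $a_h=j_h$. Therefore
$$\sum_hq_h(j)\ge0.6\cdot0.6\cdot\frac n2\ge\frac n6\qquad(j\in\mathcal S).$$

*Incentives make the $q_h$ small.* Fix $h$. A *line* consists of the $L$ profiles with a given $j_{-h}$. By Lemma 1 with all $\rho_j=1$, the sum of $q_h$ over a line is at most $100(k+1)$.

Every line that meets $\mathcal S$ lies in the union of $\mathcal S$ and its two neighboring slabs. By the choice of $\beta$, there are at most $3|\mathcal S|/L$ such lines. Summing over lines and over $h$ gives
$$|\mathcal S|\,\frac n6\le n\cdot\frac{3|\mathcal S|}L\cdot100(k+1).$$
So $k+1\ge L/1800=\Omega(N/\log N)$. ∎

### Proof of Theorem 4

Let $L=\lfloor\log_8\frac1{4\epsilon}\rfloor$ and $d_i=8^{-i}/4$, so that $\epsilon\le d_L$. The arms are $b_1,b_2,b_3,a_1,\dots,a_L$. Each human $h$ values $b_h$ at $1$ and the other two $b$-arms at $0$. Humans 2 and 3 value $a_i$ at $\frac34-d_i$. Human 1 has type $\mathbf 1_{b_1}+f_j$, where $f_j(a_i)$ equals $1$, $\frac34$ or $0$ according as $i<j$, $i=j$ or $i>j$.

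For $j\le L$, the arm $a_j$ has egalitarian welfare $\frac34-d_j$. The expected lottery $y_j$ must therefore give everyone at least $\frac34-2d_j$.

The average value of humans 2 and 3 is at most $\frac34$ on every arm. It is at most $\frac34-8d_j$ on the $b$-arms and on each $a_i$ with $i<j$. So these arms have total probability at most $\frac14$. The guarantee for human 1 then gives
$$\tfrac14+\tfrac34\,y_j(a_j)\ge\tfrac34-\tfrac1{16},$$
so $y_j(a_j)\ge\frac12$. Thus $(f_{j+1}-f_j)(y_j)\ge\frac18$. Lemma 1, applied to $f_{L+1}\ge\dots\ge f_1$, gives $k+1\ge L/8$. ∎

## Appendix C. Proof of Theorem 5

The robot deploys a maximizer $y$ of the reported $W_p$. Fix $h$ and the other reports. Put $Q=\sum_{j\ne h}u_j^p$ for $p>0$ and $Q=\sum_{j\ne h}\ln u_j$ for $p=0$, as functions on $\triangle\Pi$. The function $q(\cdot)=\max Q-Q(\cdot)$ is convex and nonnegative, and does not depend on the report of $h$. Let $\pi$ be her reported favorite policy and $v$ her reported value for $y$. Primes denote the same quantities under a misreport.

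**Case $p=1$.** Comparing $y$ with a maximizer of $Q$ gives $q(y)\le1$. Set $x_h=(1-q(y))\pi$. Any report earns at most $u_h(y')+1-q(y')$. The truthful report attains the maximum of this expression over all lotteries.

**Case $p=0$.** Moving mass $\tau$ from $y$ to a maximizer of $Q$ cannot raise welfare, so $\ln(1-\tau)+\tau q(y)\le0$. Letting $\tau\to0$ gives $q(y)\le1$. Set $x_h=(e^{1-q(y)}-1)y$. Any report earns $e^{1-q(y')}u_h(y')$, which is a fixed multiple of $\prod_ju_j(y')$. The truthful report maximizes it.

**Case $0<p<1$.** We have $v>0$. Otherwise, moving a small mass $\tau$ to $\pi$ would gain $\tau^p$ and lose at most $\tau Q(y)$. Moving mass $\tau$ to a maximizer of $Q$ shows that
$$(1-\tau)^pv^p-(1-\tau)q(y)\le v^p-q(y).$$
Letting $\tau\to0$ gives $\lambda:=q(y)/v^p\in[0,p]$. Define
$$\kappa=(1-p)^{1-1/p},\qquad s=\kappa(1-\lambda)^{1/p-1},\qquad x_h=(s-1)\,y+(p-s\lambda v)\,\pi .$$
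Here $1\le s\le\kappa$. The product $s\lambda$ increases with $\lambda$ on $[0,p]$ and equals $p$ at $\lambda=p$. So $x_h\ge0$ and $|x_h|\le\kappa-1+p$.

We have $\ln\kappa=1-\sum_{i\ge1}\frac{p^i}{i(i+1)}\le1-p/2$. The convex function $e^{1-p/2}+p$ is at most $e$ at $p=0$ and at $p=1$. Hence $|x_h|\le e-1$.

For the true type $u_h$, let $c$ be the maximum of $u_h(\cdot)^p-q(\cdot)$. Under the truthful report $c=(1-\lambda)v^p$, so the payoff is
$$p+s(1-\lambda)v=p+\kappa c^{1/p}.$$
Under a misreport, $u_h(y')^p\le c+q(y')=c+\lambda'v'^p$. Convexity of $t\mapsto t^{1/p}$ gives
$$u_h(y')\le\Big((1-\lambda')\frac c{1-\lambda'}+\lambda'v'^p\Big)^{1/p}\le(1-\lambda')^{1-1/p}c^{1/p}+\lambda'v' .$$
The payoff is therefore at most $s'u_h(y')+p-s'\lambda'v'\le p+\kappa c^{1/p}$. ∎

## Appendix D. Proofs for Section 3.4

### Preliminaries

Regularity makes $W$ positive on positive vectors. Since $N\gamma\le1$, the following hold for positive $v$.

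- **(G1)** If $v'\ge tv$ with $0<t\le1$, then $G(v')\ge G(v)+2\ln t$.
- **(G2)** Multiplying one coordinate by $a\ge1$ raises $G$ by at least $\gamma\ln a$ and at most $2\ln a$.

By (G1), $G$ is continuous on positive vectors. Since $W$ is locally bounded, $e^G$ is continuous on all of $\mathbb R_+^N$. The uniform mixture of the humans' favorite policies gives everyone a positive value. So the maxima that define $y_\xi$ and $B$ are attained and finite.

By (G2), $B$ and every finite $g(\cdot,y)$ are increasing bijections from $(0,\infty)$ to $\mathbb R$, and they satisfy the same bounds on increments. Thus $\ell(c)$ and $t_c(y)$ are well defined, and $t_c(y)\ge\ell(c)$.

The execution probability $\min\{1,b/t_c(y)\}$ is continuous in $y$ and in the parameters, because $t_c(y)\to\infty$ when another human's value tends to zero. Best choices from menus therefore exist. Lexicographically first maximizers are Borel functions of the parameters, so the integrals below exist.

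**Lemma 2 (Welfare).** *For every $\xi$ and every lottery $y^*$, we have $W(u(y_\xi))\ge W(u(y^*))/(1+\epsilon)$.*

*Proof.* Write $v(y)=(e^{\xi_h}u_h(y))_h$ and $y'=(1-\eta)y^*+\eta y_\xi$. Then $v(y')\ge(1-\eta)e^{-\eta}u(y^*)$ and $v(y')\ge\eta\,v(y_\xi)$. In the inequality $G(v(y_\xi))\ge G(v(y'))$, use the first bound for $W$ and the second for the sum of logarithms. This gives
$$W(u(y_\xi))\ge W(v(y_\xi))\ge(1-\eta)\,e^{-\eta}\,\eta^{\eta^2}\,W(u(y^*))\ge e^{-4\eta}\,W(u(y^*)).$$
Finally, $e^{4\eta}=e^{\epsilon/2}\le1+\epsilon$. ∎

Now fix $h$, the reports and $\xi_{-h}$. For $\theta\in\mathbb R$, let $y_\theta$ be the lottery that the deployment rule selects when $\xi_h=\theta$. Put
$$s_\theta=e^\theta u_h(y_\theta),\qquad C(\theta)=g(s_\theta,y_\theta)=\max_yg(e^\theta u_h(y),y).$$
By (G2), all difference quotients of $C$ lie in $[\gamma,2]$. So $C$ is an increasing bi-Lipschitz bijection of $\mathbb R$. In a menu at level $C(\theta)$, we break ties in favor of $y_\theta$, and otherwise lexicographically.

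**Lemma 3 (Choice).** *If $c=C(\theta)$ and $0<b\le s_\theta$, the bundle chosen from menu $(c,b)$ is $(b/s_\theta)\,y_\theta$. Moreover, $\ell(c)\le s_\theta$.*

*Proof.* For every $y$ we have $g(e^\theta u_h(y),y)\le c$, so $e^\theta u_h(y)\le t_c(y)$. Every bundle in the menu is therefore worth at most $be^{-\theta}$. Since $t_c(y_\theta)=s_\theta$, the bundle $(b/s_\theta)y_\theta$ is in the menu and attains this value. Also $\ell(c)\le t_c(y_\theta)=s_\theta$. ∎

**Lemma 4 (Range).** *For $\theta\in[-\eta,0]$,*
$$\max\{B(\ell_0),\,B(1)-2\}\le C(\theta)\le B(1)\qquad\text{and}\qquad\ell_0\le s_\theta\le1 .$$

*Proof.* The upper bounds hold because $e^\theta u_h\le1$. Let $\pi$ satisfy $u_h(\pi)=1$.

First let $y'$ attain $B(\ell_0)$, and consider $(1-\tau)y'+\tau\pi$ with $\tau=\gamma/4$. We have $e^\theta\tau/\ell_0=8e^\theta\ge e$. By (G1) and then (G2),
$$C(\theta)\ge g(e^\theta\tau,y')+2\ln(1-\tau)\ge B(\ell_0)+\gamma-4\tau=B(\ell_0).$$
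Hence $s_\theta\ge\ell(C(\theta))\ge\ell_0$.

Next let $y'$ attain $B(1)$, and consider $(y'+\pi)/2$. By (G1), $C(\theta)\ge B(1)+2\ln(e^\theta/2)\ge B(1)-2$. ∎

### The Concave Case

If $W$ is concave, then $g$ is jointly concave, and so $B$ is concave. The next lemma shows that the level $C(\theta)$ moves fast enough for the density $\nu$ to cover the deployed lottery.

**Lemma 5 (Speed).** *Let $W$ be concave, and let $C$ be differentiable at $\theta$. With $c=C(\theta)$ and $\ell=\ell(c)$,*
$$C'(\theta)\ge\frac{s_\theta}{2\ell}\big(B(2\ell)-c\big).$$

*Proof.* Let $y'$ attain $B(2\ell)$. For $0<\tau<1$ put
$$y^\tau=(1-\tau)y_\theta+\tau y',\qquad\theta_\tau=\theta+\ln\Big(1+\frac{2\tau\ell}{(1-\tau)s_\theta}\Big).$$
Since $u_h(y')\ge0$, we have $e^{\theta_\tau}u_h(y^\tau)\ge(1-\tau)s_\theta+2\tau\ell$. Monotonicity and concavity of $g$ give
$$C(\theta_\tau)\ge g\big((1-\tau)s_\theta+2\tau\ell,\ y^\tau\big)\ge(1-\tau)c+\tau B(2\ell).$$
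Subtract $c$, divide by $\tau$ and let $\tau\to0$. The result is $C'(\theta)\cdot2\ell/s_\theta\ge B(2\ell)-c$. ∎

**Lemma 6 (Total Weight).** *If $W$ is concave, then $\int_{B(\ell_0)}^{B(1)}\nu(c)\,dc\le\frac6\eta\ln\frac{32}\gamma$.*

*Proof.* Let $\Delta(\ell)=B(2\ell)-B(\ell)$. By (G2), $\gamma\ln2\le\Delta\le2\ln2$, and both $B$ and $\Delta$ are locally Lipschitz. Concavity gives $B'(2\ell)\le\Delta(\ell)/\ell$. So, almost everywhere,
$$B'(\ell)=2B'(2\ell)-\Delta'(\ell)\le\frac{2\Delta(\ell)}\ell-\Delta'(\ell).$$
Substituting $c=B(\ell)$,
$$\frac\eta2\int\nu(c)\,dc=\int_{\ell_0}^1\frac{B'(\ell)}{\Delta(\ell)}\,d\ell\le2\ln\frac1{\ell_0}+\ln\frac{\Delta(\ell_0)}{\Delta(1)}\le2\ln\frac{32}\gamma+\ln\frac2\gamma .$$
This is at most $3\ln(32/\gamma)$. ∎

### Proof of Theorem 6

*The bundles are nonnegative.* By Lemma 4, all levels $C(\theta)$ with $\theta\in[-\eta,0]$ are in use. Discard the other levels and substitute $c=C(\theta)$. In case 1, Lemmas 3 and 5 give, coordinate by coordinate,
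$$z_h\ \ge\ \int_{-\eta}^0\nu(C(\theta))\,\frac{\ell(C(\theta))}{s_\theta}\,C'(\theta)\,y_\theta\,d\theta\ \ge\ \frac1\eta\int_{-\eta}^0y_\theta\,d\theta .$$
In case 2, Lemma 4 provides for each $\theta$ an index $i$ in use with $s_\theta/2\le2^{-i}\le s_\theta$. By Lemma 3, the bundle chosen from that menu is at least $y_\theta/2$. Since $C'\ge\gamma$,
$$z_h\ \ge\ \int_{-\eta}^0\frac2{\eta\gamma}\cdot\frac{y_\theta}2\cdot\gamma\,d\theta\ =\ \frac1\eta\int_{-\eta}^0y_\theta\,d\theta .$$
In both cases the right side is $\mathbb E[y_\xi\mid\xi_{-h}]$. Averaging over $\xi_{-h}$ gives $x_h\ge0$, for every profile of reports.

*Incentives.* The total bundle of $h$ is $x_h+\mathbb Ey_\xi=\mathbb Ez_h$. The menus and their weights depend only on the other reports and on $\xi_{-h}$. Every report of $h$ selects one bundle from each menu, and the truthful report selects one that is best for her. So truthful reporting is dominant.

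*Budget.* Every bundle in a menu has size at most $1$, so $|x_h|$ is at most the expected total weight. In case 1, Lemma 6 bounds it by
$$\frac6\eta\ln\frac{32N}{\eta^2}=\frac{48}\epsilon\ln\frac{2048N}{\epsilon^2}.$$
In case 2, the total weight is $\frac4{\eta\gamma}\lceil\log_2\frac{32}\gamma\rceil=O(N\epsilon^{-3}\log(N/\epsilon))$.

*Welfare.* This is Lemma 2. ∎

### Proof of Corollary 2

Take case 1 with $\epsilon=1$, whose budget is $k_0=48\ln(2048N)$. Use its deployment with probability $1/k_0$, and otherwise deploy a fixed policy. Divide its bundles by $k_0$. Each payoff is scaled by $1/k_0$ and shifted by a term that does not depend on the reports, so the mechanism remains straightforward. It has budget $1$ and distortion at most $2k_0$.

For the lower bound, Theorem 2 with $k=1$ and $p=-\infty$ gives $(16D+2)\ln(40D)\ge\ln N$. ∎

### Proof of Remark 2

A unit-sum type on $M$ arms has all values at most $1$, and its favorite arm has value at least $1/M$. In case 1, the size of the favorite's value is used only to prove $C(\theta)\ge B(\ell_0)$ in Lemma 4. That argument holds with $e^\theta\tau/M$ in place of $e^\theta\tau$ if we set $\ell_0=\gamma/(32M)$. Lemma 6 then gives budget $\frac6\eta\ln\frac{32M}\gamma$. ∎
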